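# The Value of Tracing a Dynamic Social Network: A 1/log N Volatility Threshold for Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Independent Cascade (DIC) model, the propagation probabilities are independent random variables. We study how much a seeding strategy loses by using their means instead of their realized values. Consider a network with $N$ nodes and volatility $\theta\le 1/4$, where $\theta$ is the largest normalized range of a propagation probability.

For every directed graph, budget and round limit, knowing all realized probabilities raises the expected optimum of static seeding by a factor of at most $\exp(10\sqrt{\theta\ln N}+50\theta\ln N)$. When there is no round limit and the seed activation probabilities are within a factor $\kappa$ of each other, adaptive greedy seeding on the means attains $1-1/e-O(\sqrt{\kappa\theta\ln N})$ of the best adaptive strategy that knows every realized probability in advance. An explicit family of networks shows that the term $\sqrt{\theta\ln N}$ in the static bound is tight, and that the loss can be unbounded once $\theta\ln N\to\infty$. Finally, if the volatility is unrestricted and probabilities are disclosed one hop ahead of the active nodes, the optimum is NP-hard to approximate within $N^{1/25}$.

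## 1 Introduction

Influence maximization asks for a small set of seed users from whom an idea will spread as widely as possible. In the independent cascade (IC) model, each social tie transmits with a known probability, and greedy seeding has approximation ratio $1-1/e$ [2]. In practice, the strength of a tie varies with the topic and the occasion, and a planner may know only its distribution.

Tong, Wu, Tang and Du [1] introduced the DIC model for this situation. Propagation probabilities are random, seeding attempts can fail, and a strategy learns about the network as the cascade advances. They argued that substituting mean values is pessimistic because it does not trace the changes of the network. Their analysis, however, does not say how much is lost.

The means give the correct expected influence of any *fixed* seed set. But a planner who sees the realized network can search exponentially many seed sets for a lucky one, and near a percolation threshold small changes are amplified along long paths. One might therefore expect the value of tracing to grow with the budget and with the depth of the cascade. We show that, for volatility at most $1/4$, it has a bound that depends on neither.

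### 1.1 Related Work and Technique

Golovin and Krause [3] prove the ratio $1-1/e$ for adaptive greedy seeding when each cascade is observed to its end. Peng and Chen [4] and de Azevedo and Hennebelle [5] bound the value of observing cascades. In these works, the benchmark has no advance information about the unexplored part of the network.

He and Kempe [6] show that small adversarial changes of the probabilities can alter influence by a polynomial factor. Commenting on Adiga et al. [7], they also note that independent random noise can be absorbed into the means. This applies when the seeds are chosen without seeing the noise, whereas our benchmark sees it. Sadeh, Cohen and Kaplan [8] bound the variance of a cascade's size, with a factor linear in the number of rounds that they prove necessary. To our knowledge, no previous result gives a loss tending to zero on all graphs and for all budgets against a planner who knows the realized probabilities.

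Our proof has three ingredients.

1. We replace the random probabilities by a continuous martingale, in the spirit of the pathwise method of Eldan and Gross [9].
2. We bound the squared gradient of influence. This builds on the decision-tree inequalities of O'Donnell and Servedio [10] and Schramm and Steif [11], applied to the reverse search of Borgs et al. [12]. Dewan and Muirhead [13] give a related entropy argument for percolation. Our version involves the largest *marginal* influence at the given seed set.
3. An exchange argument shows that the seed sets that matter have small marginal influence. This removes the dependence on the budget.

### 1.2 Contribution

Write
$$\rho(t)=\exp\big(10\sqrt{t\ln N}+50\,t\ln N\big).$$

- For $\theta\le1/4$, complete knowledge of the probabilities improves optimal static seeding by a factor of at most $\rho(\theta)$, with or without a round limit (Theorem 1).
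- For $\theta\le1/4$ and no round limit, the A-Greedy strategy of [1], run on the means, has ratio $1-e^{-1/\rho(\kappa\theta)}$ against every fully informed adaptive strategy. Here $\kappa$ is the ratio of the largest to the smallest seed activation probability (Theorem 2).
- On an explicit family of networks, the value of information is at least $1+\frac14\sqrt{\theta\ln N}$ (Theorem 3). Hence $1/\ln N$ is the correct order of the threshold.
- With unrestricted volatility and the one-hop observation rule of [1, Sec. 2.1], no polynomial-time strategy has ratio $N^{-1/25}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

Sec. 2 sets up the problem, Sec. 3 proves the upper bounds, Sec. 4 proves the lower bounds, and Sec. 5 lists what remains open.

## 2 Problem Setting

### 2.1 DIC Model

A DIC network is a directed graph $G=(V,E)$ with $N\ge3$ nodes. Each edge $e$ has a random propagation probability $X_e\in[l_e,u_e]\subseteq[0,1]$ with mean $p_e$. The variables $X_e$ are independent. Given $X$, each edge $e$ is independently *live* with probability $X_e$, and activation crosses one live edge per round.

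An attempt to seed node $v$ succeeds with probability $q_v>0$, independently of everything else. Attempts may be repeated, and the budget $B\le N$ bounds their total number. Let $\kappa=\max_vq_v/\min_vq_v$.

**Definition 1.** The *volatility* of the network is
$$\theta=\max_{e}\frac{u_e-l_e}{1-l_e},$$
where an edge with $u_e=l_e$ contributes $0$.

The classic IC model has volatility $0$. If every non-constant $X_e$ is at most $t$, then $\theta\le t$. Constant probabilities are unrestricted.

For $x\in[0,1]^E$, let $\sigma_x(S)$ be the expected number of nodes reached from $S$ when edges are independently live with probabilities $x$. Under a round limit $T$, only paths with at most $T$ edges count. In either case, $\sigma_x(S)$ is monotone and submodular in $S$, since it is an average of coverage functions. It is also affine in each $x_e$. We write $\partial_e$ for $\partial/\partial x_e$, and
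$$\mu_x(S)=\max_{w\in V}\big(\sigma_x(S\cup\{w\})-\sigma_x(S)\big).$$
The influence in the graph with the node set $A$ deleted is denoted by $\sigma^{G-A}_x$.

### 2.2 Seeding Strategies

A strategy may spread its attempts over the rounds in any way, so every seeding pattern of [1] is allowed. It sees the results of its attempts and the transmissions made so far. Its value is the expected final number of active nodes.

**Definition 2.** A strategy is

- *blind* if it sees $X_e$ only when an endpoint of $e$ is active;
- *local* if it sees $X_{(u,v)}$ when $u$ or a neighbor of $u$, in either direction, is active;
- *informed* if it knows all of $X$ from the start.

Each class contains the previous one. The local rule is the one used to define the model in [1, Sec. 2.1]. The observations listed in the analysis in [1, Sec. 3] are those of a blind strategy. An informed strategy knows the probabilities but not the outcomes of future transmissions.

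**Problem 1.** Determine how much of the informed optimum can be obtained from the means $p$ alone.

In *static* seeding, a set of $B$ nodes is activated at the start. For this case the problem is to compare $\mathbb E\max_{|S|=B}\sigma_X(S)$ with $\max_{|S|=B}\sigma_p(S)$.

### 2.3 An Example

The influences of individual seed sets need not be uniformly stable, even at small volatility.

**Example 1.** A hub reaches $n$ leaves with probability one. Each of $n$ further nodes has an edge to the hub, whose probability is $\theta=1/\ln^2n$ with chance $n^{-1/2}$ and is zero otherwise. Let $B=\lceil n^{1/4}\rceil$. With high probability, some set $S$ of $B$ such nodes has only nonzero edges. Then $\sigma_X(S)\ge(1-o(1))n$, while $\sigma_p(S)=o(n)$.

A union bound over seed sets therefore cannot prove our result. The optimum in Example 1 is nevertheless stable, because the hub can be seeded directly. The proof below uses this observation in general form.

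## 3 Greedy Algorithm

The strategy A-Greedy applies the following rule $B$ times, or until all nodes are active.

**Rule 1.** Wait until the diffusion ends, and let $A$ be the active set. Attempt a node $v\notin A$ that maximizes $q_v\,\sigma_p^{G-A}(v)$.

This strategy is blind. We first transform $X$ into a diffusion, then bound the sensitivity of influence, and then derive the static and adaptive guarantees. Throughout this section $0<\theta\le1/4$. The case $\theta=0$ follows by using an arbitrarily small positive upper bound on the volatility.

### 3.1 Transformation

Replace each non-constant edge by two parallel edges, one with the constant probability $l_e$ and one with the random probability $(X_e-l_e)/(1-l_e)$. At least one of them is live with probability $X_e$, so neither $\sigma_X$ nor $\sigma_p$ changes. We may thus assume that $X_e\in[0,\theta]$ on a set $E'$ of edges, and that all other probabilities are constant.

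Let $\tau=-\ln(1-2\theta)$. By convexity, $\tau\le(4\ln2)\theta\le2.8\,\theta$. For $e\in E'$, let $P_e(t)\in[0,1/2]$ be independent Wright–Fisher diffusions,
$$dP_e=\sqrt{\tau P_e(1-2P_e)}\;dW_e,\qquad P_e(0)=p_e. \tag{1}$$
For $e\notin E'$, let $P_e(t)=p_e$.

**Lemma 1.** *If a continuous function $\Phi$ is convex in each coordinate separately, then $\mathbb E\,\Phi(X)\le\mathbb E\,\Phi(P(1))$.*

*Proof.* By independence we can replace one coordinate at a time. Fix $e\in E'$ and drop the subscript.

Put $Y=1-2P$, so that $Y$ is a martingale with variance rate $2\tau Y(1-Y)$. For $t<1$, define $\gamma(t)$ by $1-1/\gamma(t)=(1-2\theta)^{1-t}$. Then
$$\gamma(0)=\frac1{2\theta}\ge2,\qquad \gamma'=\tau\gamma(\gamma-1),\qquad \gamma(t)\to\infty\ \text{ as }t\to1.$$
By Itô's formula, the drift of $Y^{\gamma}$ is zero at $Y=0$, and otherwise equals
$$\tau\gamma(\gamma-1)\,Y^\gamma\Big(\frac{1-Y}{Y}-\ln\frac1Y\Big)\ge0.$$
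Hence $\mathbb E\,Y(t)^{\gamma(t)}\ge(1-2p)^{1/(2\theta)}\ge1-p/\theta$. If $Y(1)<1$, then $Y(t)^{\gamma(t)}\to0$ as $t\to1$. The reverse Fatou lemma gives
$$\Pr[P(1)=0]\ge1-p/\theta .$$

For $0\le a\le\theta$, we have $(a-X)_+\le a(1-X/\theta)$, and therefore
$$\mathbb E(a-X)_+\le a(1-p/\theta)\le\mathbb E(a-P(1))_+ .$$
For $a>\theta$, we have $\mathbb E(a-X)_+=a-p\le\mathbb E(a-P(1))_+$. The two variables have the same mean, and every continuous convex function on $[0,1]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(a-\cdot)_+$. The lemma follows. ∎

### 3.2 Sensitivity of the Influence

**Lemma 2.** *Suppose $x_e\le1/2$ for all $e\in E'$. For every seed set $S$, with or without a round limit,*
$$\sum_{e\in E'}x_e(1-x_e)\big(\partial_e\sigma_x(S)\big)^2\le4\,\mu_x(S)\,\sigma_x(S).$$

*Proof.* Fix a node $u$, and let $F_u$ be the event that $S$ does not reach $u$. Run a breadth-first search from $u$ backwards along live edges. When it processes a node, it queries the edges entering that node one at a time. Under a round limit $T$, only nodes at distance less than $T$ are processed. The answers determine $F_u$.

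Let $M^u$ be the martingale given by the conditional probability of $F_u$ as the answers arrive, and let $M^u_0=\Pr[F_u]$. For an edge $e$, define:

- $I^u_e$, the indicator that $e$ is queried;
- $M^u_e$, the value of the martingale just before that query;
- $\Delta^u_e\ge0$, the value after the answer "dead" minus the value after the answer "live".

The search up to the query of $e$ does not depend on the state of $e$. If $e$ is never queried, its state does not affect $F_u$. Thus
$$\partial_e\sigma_x(S)=\sum_u\mathbb E[I^u_e\Delta^u_e].$$

If $e$ is queried, then its head $w$ reaches $u$. Therefore
$$\sum_u\mathbb E[I^u_eM^u_e]=\sum_u\Pr[I_e^u=1,\ F_u]\le\sigma_x(S\cup\{w\})-\sigma_x(S)\le\mu_x(S).$$
For $e\in E'$, the equality $M_e^u=0$ forces $\Delta_e^u=0$. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives
$$\big(\partial_e\sigma_x(S)\big)^2\le\mu_x(S)\sum_u\mathbb E\Big[I^u_e\frac{(\Delta^u_e)^2}{M^u_e}\Big]. \tag{2}$$

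Now let $\phi(z)=z\ln z$. When $e\in E'$ is queried, the next value of the martingale has conditional variance $x_e(1-x_e)(\Delta^u_e)^2$ and is at most $M^u_e/(1-x_e)\le2M^u_e$. On that range $\phi''\ge1/(2M^u_e)$. The conditional expected increase of $\phi(M^u)$ is therefore at least
$$\frac{x_e(1-x_e)(\Delta^u_e)^2}{4M^u_e}.$$
At every other query it is nonnegative, by convexity. The martingale ends in $\{0,1\}$, where $\phi$ vanishes. Hence
$$\sum_{e\in E'}x_e(1-x_e)\,\mathbb E\Big[I^u_e\frac{(\Delta^u_e)^2}{M^u_e}\Big]\le-4\phi(M^u_0)\le4(1-M^u_0).$$
Since $\sum_u(1-M_0^u)=\sigma_x(S)$, summing over $u$ and using (2) proves the lemma. ∎

**Lemma 3.** *Let $r\ge2$, and let $\Phi(x)=\sum_{S}\big(c_S\sigma_x(S)\big)^r$, where $S$ ranges over a family of nonempty sets and $c_S>0$. Suppose that, for all $x$,*
$$\sum_Sc_S^r\,\sigma_x(S)^{r-1}\mu_x(S)\le a\,\Phi(x). \tag{3}$$
*Then $\mathbb E\,\Phi(X)\le\exp(5.6\,\theta r^2a)\,\Phi(p)$.*

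*Proof.* The function $\Phi$ is smooth because $\sigma_x(S)\ge1$. The diffusions (1) are independent, and $\partial_e^2\sigma_x(S)=0$. By Itô's formula, Lemma 2 and (3),
$$
\begin{aligned}
\frac{d}{dt}\mathbb E\,\Phi(P)
&=\frac{\tau r(r-1)}2\,\mathbb E\sum_Sc_S^r\,\sigma_P(S)^{r-2}\sum_{e\in E'}P_e(1-2P_e)\big(\partial_e\sigma_P(S)\big)^2\\
&\le2\tau r^2a\;\mathbb E\,\Phi(P).
\end{aligned}
$$
So $\mathbb E\,\Phi(P(1))\le e^{2\tau r^2a}\Phi(p)$. Since $\Phi$ is convex in each coordinate, Lemma 1 completes the proof. ∎

### 3.3 Static Seeding

A set with large marginal influence can be improved by one exchange. Such sets therefore contribute little to a sum of high powers.

**Lemma 4.** *For the family of all sets of size $B$, with $c_S=1$, inequality (3) holds with*
$$a=(1+1/B)N^{2/r}-1.$$

*Proof.* Fix $x$ and drop the subscript. We assign to each $S$ a set $S'$ of size $B$, which differs from $S$ by at most one exchange and satisfies
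$$\sigma(S)+\mu(S)\le(1+1/B)\,\sigma(S'). \tag{4}$$

If $\mu(S)=0$, take $S'=S$. Otherwise, let $w\notin S$ attain $\mu(S)$. By submodularity, the $B+1$ losses from deleting a single element of $S\cup\{w\}$ sum to at most $\sigma(S\cup\{w\})$. Deleting the element with the smallest loss gives a set $S'$ satisfying (4).

Each set occurs as $S'$ for at most $1+B(N-B)\le N^2$ sets $S$. By Hölder's inequality,
$$\sum_S\sigma(S)^{r-1}\sigma(S')\le\Phi^{1-1/r}\,(N^2\Phi)^{1/r}=N^{2/r}\Phi.$$
Multiply (4) by $\sigma(S)^{r-1}$ and sum over $S$. ∎

**Theorem 1.** *In every DIC network of volatility $\theta\le1/4$, for every budget $B$, with or without a round limit,*
$$\mathbb E\max_{|S|=B}\sigma_X(S)\le\rho(\theta)\max_{|S|=B}\sigma_p(S).$$

*Proof.* Let $0<\eta\le1/2$ and $r=B\ln N/\eta\ge2$. Then $N^{2/r}\le e^{1/B}$. The function $(1+y)e^y-1$ is convex on $[0,1]$ and vanishes at $0$, so Lemma 4 gives (3) with $a=(2e-1)/B$.

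There are at most $N^B$ seed sets, and $5.6(2e-1)<25$. By Jensen's inequality and Lemma 3,
$$\mathbb E\max_S\sigma_X(S)\le\big(\mathbb E\,\Phi(X)\big)^{1/r}\le N^{B/r}e^{25\theta r/B}\max_S\sigma_p(S).$$
The factor on the right equals
$$\exp\Big(\eta+\frac{25\,\theta\ln N}{\eta}\Big). \tag{5}$$
Put $\delta=\sqrt{\theta\ln N}$ and $\eta=\min\{5\delta,1/2\}$. If $\delta\le1/10$, the exponent is $10\delta$. Otherwise it is $1/2+50\delta^2\le10\delta+50\delta^2$. ∎

Greedy selection obtains a $1-1/e$ fraction of the maximum of a nonnegative monotone submodular function under a cardinality constraint [14]. This gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, static greedy seeding on the means obtains at least $(1-1/e)/\rho(\theta)$ of the informed static optimum.*

### 3.4 Approximation Ratio

We now turn to adaptive seeding with no round limit. A maximum over the empty set is taken to be zero.

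**Lemma 5.** *For every fixed $A\subseteq V$,*
$$\mathbb E\max_{v\notin A}q_v\sigma_X^{G-A}(v)\le\rho(\kappa\theta)\max_{v\notin A}q_v\sigma_p^{G-A}(v).$$

*Proof.* Work in $G-A$. Put $f_v=q_v\sigma_x(v)$ and $\Phi=\sum_vf_v^r$. Since $\mu_x(\{v\})\le\max_w\sigma_x(w)$, we have
$$q_v\,\mu_x(\{v\})\le\kappa\max_wf_w\le\kappa\,\Phi^{1/r}.$$
Hölder's inequality gives $\sum_vf_v^{r-1}\le N^{1/r}\Phi^{1-1/r}$. Thus (3) holds with $a=\kappa N^{1/r}$.

Take $r=\ln N/\eta$ with $\eta\le1/2$, so that $a\le\kappa\sqrt e$. As in Theorem 1, Lemma 3 bounds the ratio by (5) with $\kappa\theta$ in place of $\theta$. The same optimization over $\eta$ gives $\rho(\kappa\theta)$. ∎

Let $A_i$ be the active set of A-Greedy after $i$ attempts and their cascades, and let $g_i=\mathbb E|A_i|$. The next lemma follows the comparison argument of [3], with Lemma 5 accounting for the additional information.

**Lemma 6.** *If an informed strategy has value $\mathrm{OPT}$, then for $0\le i<B$,*
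$$\mathrm{OPT}\le g_i+B\rho(\kappa\theta)\,(g_{i+1}-g_i).$$

*Proof.* The run that produces $A_i$ examines only edges with tails in $A_i$. Conditioned on this run, the probabilities and states of the edges of $G-A_i$ retain their original distribution. Hence
$$g_{i+1}-g_i=\mathbb E\max_{v\notin A_i}q_v\sigma_p^{G-A_i}(v). \tag{6}$$

Run the informed strategy separately, on the same $X$ and the same live edges, with independent outcomes for its seeding attempts. List its attempts as $v_1,v_2,\dots$ in time order. Let $C_j$ consist of $A_i$ and all nodes reachable from its successful attempts before the $j$th. No live edge leaves $C_j$.

Condition on $X$, the first $i$ steps of A-Greedy, the informed strategy's internal randomness, the outcomes of its first $j-1$ attempts, and the states of all edges with tails in $C_j$. This determines whether there is a $j$th attempt, and its node $v_j$. The remaining edges have not been examined, so they are independently live with probabilities $X_e$.

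If $v_j\in C_j$, the attempt adds nothing to $C_j$. Otherwise, the conditional expectation of $|C_{j+1}\setminus C_j|$ is
$$q_{v_j}\sigma_X^{G-C_j}(v_j)\le\max_{v\notin A_i}q_v\sigma_X^{G-A_i}(v).$$
The last of the sets $C_j$ contains every node activated by the informed strategy. Therefore
$$\mathrm{OPT}\le g_i+B\;\mathbb E\max_{v\notin A_i}q_v\sigma_X^{G-A_i}(v).$$
Apply Lemma 5 conditionally on the first $i$ steps of A-Greedy, and use (6). ∎

Write $\rho=\rho(\kappa\theta)$. Lemma 6 says that $\mathrm{OPT}-g_{i+1}\le(1-\frac1{B\rho})(\mathrm{OPT}-g_i)$. Iterating from $g_0=0$ proves our adaptive guarantee.

**Theorem 2.** *In every DIC network of volatility $\theta\le1/4$ with no round limit, A-Greedy obtains at least a fraction*
$$1-e^{-1/\rho(\kappa\theta)}\ \ge\ 1-\frac1e-O\big(\sqrt{\kappa\theta\ln N}\big)$$
*of the value of every informed strategy with the same budget, whatever its seeding pattern. In particular, this holds against every local strategy.*

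### 3.5 Implementation Issues

Rule 1 can be implemented by Monte Carlo simulation. Each $\sigma_p^{G-A}(v)$ is the mean of a variable in $[1,N]$. Polynomially many simulations in $N$ and $1/\varepsilon$ therefore find a node whose expected gain is at least $1-\varepsilon$ times the maximum. The ratio in Theorem 2 then becomes $1-e^{-(1-\varepsilon)/\rho(\kappa\theta)}$. The algorithm needs only the means $p_e$ and the activation probabilities $q_v$.

## 4 Lower Bounds

In this section $q_v=1$ for all $v$, and there is no round limit.

### 4.1 Tightness of the Threshold

**Theorem 3.** *Let $h$ be a sufficiently large integer, $h^{-1/2}\le\theta\le1$ and $1\le B\le h^3$. There is a DIC network with $N=B(h^3+h^2)$ nodes and volatility $\theta$ in which the informed static optimum is at least $1+\frac14\sqrt{\theta\ln N}$ times the value of every blind adaptive strategy.*

*Proof.* Take $B$ disjoint copies of the following network. There are $h$ hubs, each reaching $h-1$ private leaves with probability one. There are also $h^3$ candidates, each with an edge to every hub. The probability of such an edge is $\theta$ with chance $\pi=1/(\theta h)\le1/2$, and is zero otherwise.

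Every node has $\sigma_p(v)\le h+1$. Even if all earlier cascades are completed and shown to a blind strategy, it has seen nothing about the edges between inactive nodes. Its value is therefore at most $B(h+1)$.

Put $a=1/\theta$ and $j=\lfloor a+\sqrt{a\ln h/2}\rfloor\le h$. The number of nonzero edges of a candidate has distribution $\mathrm{Bin}(h,\pi)$. Since $j$ is a mode of $\mathrm{Bin}(h,j/h)$,
$$\Pr[\mathrm{Bin}(h,\pi)=j]\ge\frac{e^{-h\,\mathrm{KL}(j/h\,\|\,\pi)}}{h+1}.$$
Bounding relative entropy by the $\chi^2$ divergence gives
$$h\,\mathrm{KL}(j/h\,\|\,\pi)\le\frac{(j-a)^2}{a(1-\pi)}\le\ln h.$$
So each candidate has exactly $j$ nonzero edges with probability at least $1/(2h^2)$. Each copy contains such a candidate with probability at least $1-e^{-h/2}$, and its influence is at least $\theta jh$.

Seeding the best candidate in every copy thus gives a ratio of at least
$$(1-e^{-h/2})\,\frac h{h+1}\Big(1+\sqrt{\theta\ln h/2}-\theta\Big)=1+(1-o(1))\sqrt{\theta\ln h/2},$$
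uniformly in the stated range of $\theta$. Since $N\le h^7$, this is at least $1+\frac14\sqrt{\theta\ln N}$ for large $h$. ∎

### 4.2 Hardness of Local Tracing

At high volatility, the information can be valuable and also computationally hard to collect. We reduce from Set Cover, which is NP-complete [15]. An instance has the universe $\{0,\dots,m-1\}$, a family of subsets, and a bound $b\le m$. By duplicating elements, we may assume that $m$ is large and that there are at most $m$ subsets.

Set $L=2m^4$, $w=L^5$ and $B=b+1$. The network is built as follows.

- There are $L$ disjoint *blocks*. Each has layers $0,\dots,L$ of $w$ *main nodes*.
- Each main node $a$ in layer $i<L$ is joined to each main node $a'$ in the next layer of its block by a *link* $a\to c\to a'$ through a private *relay* $c$. The probability $X_{(a,c)}$ is $1$ with chance $1/w$ and is $0$ otherwise. The probability $X_{(c,a')}$ is $1$. The *class* of the link is $i\bmod m$.
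- Each subset in the instance has a *scout* node. It is joined by edges of probability zero to every main node whose layer index, modulo $m$, belongs to the subset.

Thus $N=\Theta(L^{12})$, and an active scout discloses all links whose class lies in its subset.

**Lemma 7.** *If $b$ subsets cover the universe, some local strategy has value $\Omega(L^2)$.*

*Proof.* The strategy seeds the scouts of a cover, learns all of $X$, and then seeds the best main node.

Fix a node in layer $0$ of a block, and let $n_t$ count the main nodes it reaches in layer $t$. Given $n_t$, the variable $n_{t+1}$ is binomial with mean between $n_t-n_t^2/(2w)$ and $n_t$. By induction, for $t\le L$,
$$\mathbb E\,n_t^2\le t+1,\qquad \tfrac12\le1-L^2/w\le\mathbb E\,n_t\le1.$$
Hence $U=\sum_{L/2<t\le L}n_t$ satisfies $\mathbb E\,U\ge L/4$ and $\mathbb E\,U^2\le L^3$.

The process is dominated by a branching process with offspring distribution $\mathrm{Bin}(w,1/w)$. Its survival probabilities satisfy
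$$s_{t+1}=1-(1-s_t/w)^w\le s_t-s_t^2/4.$$
So $1/s_{t+1}\ge1/s_t+1/4$, which gives $s_t\le4/t$ and $\Pr[U>0]\le8/L$.

It follows that values of $U$ below $L^2/64$ contribute at most $L/8$ to $\mathbb E\,U$. By Cauchy–Schwarz,
$$\Pr[U\ge L^2/64]\ge\frac{(L/8)^2}{L^3}=\frac1{64L}.$$
The $L$ blocks are independent, so with constant probability one of them contains a node that reaches $L^2/64$ nodes. ∎

Let $\mathcal F_j$ be the information about all links outside class $j$, and let $R(v)$ be the set of nodes reached from $v$. Define
$$H=\max_{j}\ \max_{v\text{ main}}\ \mathbb E\big[\,|R(v)|\ \big|\ \mathcal F_j\big].$$

**Lemma 8.** $\mathbb E\,H=O(mL\ln N)$.

*Proof.* For a main node $v$, put $Z_0(v)=1$. For $t\ge1$, let $Z_t(v)$ count the live links that start at a node reached from $v$ and end $t$ layers after $v$. Then $|R(v)|\le2\sum_tZ_t(v)$.

Given the earlier layers, $Z_{t+1}$ is dominated by $\mathrm{Bin}(wZ_t,1/w)$. Since $e^{1/(t+2)}-1\le1/(t+1)$, induction gives $\mathbb E\,e^{Z_t/(t+1)}\le e$. By a union bound, $Z^*=\max_{v,\,t<m}Z_t(v)$ satisfies $\Pr[Z^*\ge my]\le N^2e^{1-y}$. Thus
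$$\mathbb E(Z^*)^2=O(m^2\ln^2N). \tag{7}$$

For a block and layers $i<\ell$, let $\Pi_{i\ell}$ be the number of live paths from layer $i+1$ to layer $\ell$, counting paths of length zero if $\ell=i+1$. Its mean is $w$. Moreover, $\mathbb E(\Pi_{i\ell}/w)^2=\mathbb E\,w^{s}$, where $s$ is the number of links shared by two independent uniformly random paths between these layers.

The two paths agree on a given interval of $k\ge2$ layers with probability $w^{-k}$, and this agreement contributes a factor $w^{k-1}$. There are at most $L^2$ such intervals. Summing over families of disjoint intervals gives
$$\mathbb E\,w^s\le(1+1/w)^{L^2}\le1+2/L^3.$$
Therefore $Y_{i\ell}=\mathbb E[\Pi_{i\ell}/w\mid\mathcal F_{i\bmod m}]$ has mean $1$ and variance at most $2/L^3$. Over all blocks, there are at most $L^3$ such variables. If $Y^*$ is the maximum of these variables and $1$, then
$$\mathbb E(Y^*-1)^2\le2. \tag{8}$$

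Fix $v$ and $j$. Let $i$ be the first integer congruent to $j$ modulo $m$ that is at least the layer index of $v$. Up to layer $\min\{i,L\}$, the variables $Z_t(v)$ are $\mathcal F_j$-measurable and at most $Z^*$.

For a layer $\ell>i$, each of the at most $Z^*$ reached nodes of layer $i$ has a live link to each node of layer $i+1$ with probability $1/w$. These links are independent of $\mathcal F_j$ and of all later links. So the conditional mean of the variable $Z_t(v)$ for layer $\ell$ is at most $Z^*Y_{i\ell}$.

Consequently $H\le2(L+1)Z^*Y^*$. The lemma follows from (7), (8) and Cauchy–Schwarz. ∎

**Lemma 9.** *If no $b$ subsets cover the universe, every local strategy has value $O(m^2L\ln N)$.*

*Proof.* We strengthen the strategy in two ways. When it seeds a relay, we also activate both ends of that link. After each seed, we complete the cascade immediately. The strengthened strategy knows the links leaving active main nodes and the links disclosed by its scouts. This contains all the random information that the original strategy can observe, so it suffices to bound the strengthened one.

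Before any attempt, at most $b$ scouts are active, so some class $j$ is uncovered. Condition on the history and, in addition, on $\mathcal F_j$. The class-$j$ links leaving inactive main nodes are still independently live with probability $1/w$. New activations from a main node $v$ use only links leaving inactive nodes. Their conditional expected number is therefore at most $\mathbb E[|R(v)|\mid\mathcal F_j]\le H$.

Each attempt thus adds at most $1+2\,\mathbb E\,H$ nodes in expectation. Since $B\le m+1$, Lemma 8 gives the bound. ∎

The values in Lemmas 7 and 9 differ by a factor $\Omega(\sqrt L/\ln N)=\Omega(N^{1/24}/\ln N)$. The value of a polynomial-time strategy can be estimated by simulation. We obtain the following.

**Theorem 4.** *With unrestricted volatility, it is NP-hard to approximate the value of the best local strategy within a factor $N^{1/25}$, even when all $q_v=1$ and all $X_e\in\{0,1\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time local strategy always obtains an $N^{-1/25}$ fraction of that value.*

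Theorem 4 does not affect the ratio $1-1/e$ against blind strategies. It shows that an efficient constant-ratio guarantee against local strategies needs an additional assumption, such as the bound on $\kappa\theta\ln N$ that Theorem 2 uses.

## 5 Conclusion and Future Work

We have located the scale at which tracing a DIC network begins to matter. If $\theta=o(1/\ln N)$, complete knowledge of the realized probabilities changes the static optimum by a factor $1+o(1)$. If $\kappa$ is also bounded and there is no round limit, A-Greedy keeps the ratio $1-1/e-o(1)$ against every informed adaptive strategy. Above this scale, the value of the information can be unbounded. Our constants are not optimized and are too large to be informative for the experimental parameters of [1].

Three questions remain open.

1. For constant $\theta\le1/4$, our bounds on the worst-case value of information are $\Omega(\sqrt{\ln N})$ and $N^{O(\theta)}$. We conjecture that it is polylogarithmic.
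2. Theorem 2 does not show that the *optimal* blind and informed adaptive values are within $1+o(1)$ of each other.
3. The adaptive guarantee assumes no round limit. The round-limited problem raised in [1] is not resolved here.
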